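\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mw}{M^*_{\eta}}
\newcommand{\mc}{M^{\mathrm{C}}_{\epsilon,\delta}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\title{Optimal Forecasting Competitions with Correlated Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{frongillo2023} introduced $(b,c)$-block correlation, under which an event may depend arbitrarily on a block of $b$ events, while all the rest move its probability by at most $c$.
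For $c \le \epsilon/20$, they show that Multiplicative Weights selects an $\epsilon$-optimal forecaster out of $n$ with probability $1-\delta$ using $O(b^2\log(n/\delta)/\epsilon^2)$ events.
We determine the optimal number of events up to an absolute constant, in all five parameters.
For $\epsilon$ and $\delta$ below fixed constants, it is
\[
\Theta\left(\frac{b\log n}{\epsilon(\epsilon-2c)}+\frac{b\log(1/\delta)}{(\epsilon-2c)^2}\right)
\]
when $c<\epsilon/2$, and no number of events suffices when $c\ge\epsilon/2$.
The upper bound comes from a new approximately truthful mechanism, which does not need to know $b$ or $c$.
We also show that Multiplicative Weights itself needs only $10b\ln(n/\delta)/(\epsilon-4c)^2$ events when $c<\epsilon/4$.
Both results use a tight concentration bound for block correlated variables, which answers a question of \citet{frongillo2023}.
\end{abstract}

\section{Introduction}
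A forecasting competition collects predictions from $n$ contestants, observes $m$ events, and awards one prize.
The designer hopes to reward the contestant with the most accurate beliefs.
Each contestant only hopes to win, and under the usual rule of picking the top score, they often do better by misreporting \citep{lichtendahl2007,witkowski2023}.
\citet{monroe2024} show that this incentive can persist however many events there are.

For independent events, the problem has good solutions.
\citet{witkowski2023} give a truthful mechanism, ELF.
\citet{frongillo2021} show that Multiplicative Weights is approximately truthful and finds an $\epsilon$-optimal forecaster from $O(\log(n)/\epsilon^2)$ events, and that this order is best possible.
\citet{frongillo2023} then allow correlation.
Their main theorem states that Multiplicative Weights succeeds with probability $1-\delta$ given $400b^2\ln(8n/\delta)/\epsilon^2$ events with $(b,\epsilon/20)$-block correlation.
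To our knowledge, this remains the best published bound for their model.
They ask whether the dependence on $b$ in their concentration bound can be improved, and whether a property more general than block correlation suffices for efficient selection.

We answer both questions, and find the optimal event complexity in their model.
For $0\le c<\epsilon/2$, write
\begin{equation}\label{eq:H}
\Delta=\epsilon-2c~,\qquad H=\frac{b\ln n}{\epsilon\Delta}+\frac{b\ln(3/\delta)}{\Delta^2}~.
\end{equation}
As in the earlier work, forecasters may submit any undominated report, and a mechanism is $(\epsilon,\delta)$-accurate if the winner's \emph{beliefs} are $\epsilon$-optimal with probability at least $1-\delta$.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $b\ge1$, $0<\epsilon\le\frac1{100}$ and $0<\delta\le\frac1{16}$.
Under $(b,c)$-block correlation, the following hold.
\begin{itemize}
\item[(i)] If $c<\epsilon/2$, the Challenge mechanism $\mc$ of \S~\ref{sec:challenge} is $(\epsilon,\delta)$-accurate with any $m\ge200H$ events.
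\item[(ii)] If $c<\epsilon/2$, no mechanism is $(\epsilon,\delta)$-accurate with $m<H/600$ events.
\item[(iii)] If $c\ge\epsilon/2$, no mechanism is $(\epsilon,\delta)$-accurate with any number of events.
\end{itemize}
\end{theorem}

Part (i) holds under much weaker assumptions (Theorem~\ref{thm:efficiency}).
Block correlation can be replaced by a sub-Gaussian condition that involves no blocks.
The forecasters' beliefs may also have weak correlation as large as $\sqrt\epsilon/20$, in place of $\epsilon/20$.
We obtain a linear dependence on $b$ for the original mechanism as well.

\begin{theorem}\label{thm:mw}
Let $\epsilon,\delta\in(0,1)$, $0\le c<\epsilon/4$ and $\eta=\frac{\epsilon-4c}{5b}$.
Under $(b,c)$-block correlation, Multiplicative Weights $\mw$ is $(\epsilon,\delta)$-accurate with any $m\ge\frac{10b\ln(n/\delta)}{(\epsilon-4c)^2}$ events.
\end{theorem}

At $c=\epsilon/20$, this replaces $400b^2\ln(8n/\delta)/\epsilon^2$ by $16b\ln(n/\delta)/\epsilon^2$, which Theorem~\ref{thm:main} shows to be of optimal order.
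We analyze the incentives of both mechanisms in \S~\ref{sec:truthful} and their efficiency in \S~\ref{sec:efficiency}.
The lower bounds are in \S~\ref{sec:lower}.
The concentration bound does not depend on the forecasting model, and we prove it separately in \S~\ref{sec:concentration}.

\subsection{Motivating Examples}
Three informal examples explain the shape of Theorem~\ref{thm:main}.

\subsubsection*{Hidden Bias}
One forecaster is sure that every event will occur, and another that none will.
If each event has probability $\frac12+\alpha$, the first is more accurate by $2\alpha$.
Now let a hidden coin shift all the probabilities up or down by $c$.
When $c=\alpha$, half of the time the outcomes are fair coin flips, which say nothing about who is better.
So accuracy gaps of $2c$ cannot be reliably detected.

\subsubsection*{Betting on the Bias}
A forecaster who believes in such a hidden coin may care mostly about one of its sides, namely the side on which the race is close.
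They will then shift their report by up to $c$.
Two forecasters doing so can conceal a further gap of about $2c$, which is why Theorem~\ref{thm:mw} stops at $c=\epsilon/4$.
Reaching $\epsilon/2$ calls for a mechanism that learns beliefs to a precision much finer than $c$.

\subsubsection*{Opposite Forecasts}
The hidden bias conceals the full $2c$ only between forecasters at opposite corners of $[0,1]^m$.
Near the threshold, then, the most dangerous rivals of the best forecaster all lie near one corner, and their scores share most of their noise.
This is why $\ln n$ is divided by $\epsilon\Delta$ in eq.~\eqref{eq:H}, and not by $\Delta^2$.

\subsection{Our mechanism: entries and challenges}
We let each forecaster submit a \emph{forecast} and a nearby \emph{entry}.
The best entry takes the lead.
The leader wins unless another forecast outscores theirs by a clear margin, which we call a challenge.

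Every forecaster believes that, once they submit a sensible entry, the leader must be close to their own belief, so that a challenge is exponentially unlikely.
Their strategic concerns therefore fall almost entirely on the entry.
A small lottery based on the forecasts then suffices to keep the forecasts honest.
The forecasters' beliefs may be wrong, of course, and challenges may well occur.
In that case the honest forecasts remove a bad leader.

Two ingredients have clear precedents.
It is known in implementation theory that the revelation principle fails for undominated strategies, so extra messages can help \citep{jackson1992,carroll2014}.
Mixing in a strictly truthful rule with small probability is also an established device \citep{abreu1992,nissim2012}.
The entry and challenge construction is, to our knowledge, new.

\section{Model}
We use the model of \citet{frongillo2023}.
There are $n\ge2$ forecasters and $m$ binary events.
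The outcome vector $Y\in\{0,1\}^m$ is drawn from a distribution $\D$ with mean $\theta$.
Throughout, inner products and norms are \emph{averaged} over the events:
\[
\ip uv=\frac1m\sum_t u_tv_t~,\qquad \|v\|=\sqrt{\ip vv}~,\qquad \|v\|_1=\frac1m\sum_t|v_t|~.
\]
Thus $\|v\|_1\le\|v\|\le\|v\|_\infty=\max_t|v_t|$.

\subsection{Beliefs and Accuracy}
Forecaster $i$ has a fixed belief $\D_i$, a distribution on $\{0,1\}^m$ with mean $p_i$.
For $x,y\in[0,1]^m$, the average quadratic score is $s(x,y)=1-\|x-y\|^2\in[0,1]$.
The accuracy of $i$ is $a_i=s(p_i,\theta)$.
Score differences are affine in the second argument:
\begin{equation}\label{eq:affine}
s(x,y)-s(x',y)=s(x,y')-s(x',y')+2\ip{x-x'}{y-y'}~.
\end{equation}

\subsection{Selection Mechanisms and Incentives}
A mechanism $M$ takes reports $R=(r_1,\dots,r_n)$, with $r_i\in[0,1]^m$, and an outcome $y$.
It selects forecaster $i$ with probability $M(R,y)_i$.
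The utility of $i$ is $U_i(r_i;R_{-i})=\E_{\D_i}[M(R,Y)_i]$.

\begin{definition}[\citet{frongillo2021}]
A report $\hat r_i$ strictly dominates $r_i$ if $U_i(\hat r_i;R_{-i})>U_i(r_i;R_{-i})$ for all $R_{-i}$.
A report is \textbf{undominated} if no report strictly dominates it.
A mechanism is \textbf{$\gamma$-approximately truthful} if undominated reports exist and all of them satisfy $\|r_i-p_i\|_\infty\le\gamma$.
\end{definition}

A best response to any fixed $R_{-i}$ is undominated.
Hence undominated reports exist whenever $U_i$ is continuous or takes finitely many values, which covers both of our mechanisms.

\subsection{Optimality and Efficiency}
Forecaster $i$ is \emph{$\epsilon$-optimal} if $a_i\ge\max_ja_j-\epsilon$, and \emph{bad} otherwise.

\begin{definition}
A mechanism is \textbf{$(\epsilon,\delta)$-accurate} in the setting $(n,m,\{\D_i\}_i,\D)$ if every forecaster has an undominated report and, for every profile of undominated reports, the winner is $\epsilon$-optimal with probability at least $1-\delta$.
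The probability is over $Y\sim\D$ and the mechanism's choice.
\end{definition}

We say a mechanism is accurate \emph{under $(b,c)$-block correlation} if it is accurate in every setting where $\D$ and all $\D_i$ have that property.
Its \emph{event complexity} is the number of events it needs for this.

\section{Correlation}\label{sec:correlation}
\begin{definition}[\citet{frongillo2023}]\label{def:block}
Let $b\ge1$ be an integer and $c\ge0$.
A random vector $Y\in[0,1]^m$, or its distribution, has \textbf{$(b,c)$-block correlation} if each $t$ lies in a set $B_t\subseteq[m]$ with $|B_t|\le b$ such that, almost surely,
\[
\big|\E[Y_t\mid (Y_{t'})_{t'\notin B_t}]-\E[Y_t]\big|\le c~.
\]
\end{definition}

The blocks need not be symmetric, may differ between distributions, and are unknown to the mechanism.
Requiring $t\in B_t$ loses nothing, since otherwise $|Y_t-\E Y_t|\le c$ almost surely and the block $\{t\}$ works.
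The original definition has a strict inequality.
Our upper bounds apply to that version directly, and our lower bounds carry over by applying them with $c'<c$ and letting $c'\uparrow c$.

\subsection{Drift and Noise}
The Challenge mechanism only needs the following property.

\begin{definition}\label{def:subg}
A random vector $Y\in[0,1]^m$, or its distribution, is \textbf{$(b,c)$-sub-Gaussian} if, on some probability space, $Y=\hat\theta+W$, where the \emph{drift} $\hat\theta\in[0,1]^m$ satisfies $\|\hat\theta-\E Y\|_\infty\le c$ almost surely, and the \emph{noise} $W$ satisfies
\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_tv_tW_t\Big)\le\exp\Big(\frac b8\sum_tv_t^2\Big)\qquad\text{for all }v\in\reals^m~.
\end{equation}
\end{definition}

The drift and noise may be dependent.
By the Chernoff method, eq.~\eqref{eq:mgf} gives, for $v\ne0$ and $\lambda>0$,
\begin{equation}\label{eq:tail}
\Pr[\ip vW>\lambda]\le\exp\left(-\frac{2m\lambda^2}{b\|v\|^2}\right)~.
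\end{equation}
Theorem~\ref{thm:concentration} in \S~\ref{sec:concentration} shows that $(b,c)$-block correlation implies the $(b,c)$-sub-Gaussian property.

The converse is far from true.
Suppose $m$ is even and a uniformly random half of $m$ teams will qualify for a playoff.
Block correlation with $c<\frac12$ requires $b>m/2$, since otherwise all qualifiers could lie outside $B_t$.
However, these events are negatively associated \citep{joagdev1983}, so $\E\prod_te^{v_tY_t}\le\prod_t\E e^{v_tY_t}$ when the $v_t$ are all nonnegative or all nonpositive.
Splitting a general $v$ by sign and applying Cauchy--Schwarz and Hoeffding's lemma shows that $Y$ is $(2,0)$-sub-Gaussian.

\subsection{Multiplicative Weights}
Let $q_i(y)=m\,s(r_i,y)$ be the total score of forecaster $i$.
For $\eta>0$, Multiplicative Weights is given by
\[
\mw(R,y)_i=\frac{e^{\eta q_i(y)}}{\sum_ke^{\eta q_k(y)}}~.
\]

\subsection{The Challenge Mechanism}\label{sec:challenge}
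Let $G=\{(k+\frac12)/m: k=0,\dots,m-1\}$ and $\rho=\sqrt\epsilon/6$.
A \emph{message} consists of a forecast $x_i\in G^m$ and an entry $z_i\in G^m$ with $\|x_i-z_i\|\le\rho$.
On outcome $y$, we say that a vector $u$ \emph{challenges} a forecast $x$ if
\begin{equation}\label{eq:challenge}
s(u,y)-s(x,y)>\frac\epsilon2\big(1-\|u-x\|_1\big)~.
\end{equation}

\begin{definition}
Given the messages and the outcome $y$, the \textbf{Challenge mechanism} $\mc$ runs the contest with probability $1-\delta/3$ and the lottery with probability $\delta/3$.
\begin{itemize}
\item \textbf{Contest.} The leader $\ell$ is the forecaster maximizing $s(z_\ell,y)$.
If no submitted forecast challenges $x_\ell$, then $\ell$ wins.
Otherwise, the forecaster $k$ maximizing $s(x_k,y)$ wins.
All ties go to the lowest index.
\item \textbf{Lottery.} Forecaster $i$ wins with probability
$\frac1n\big(1+s(x_i,y)-\frac1{n-1}\sum_{k\ne i}s(x_k,y)\big)$.
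\end{itemize}
\end{definition}

The lottery probabilities are nonnegative and sum to one.
They are the single-event ELF probabilities of \citet{witkowski2023} averaged over the events, and go back to the wagering mechanisms of \citet{lambert2008}.

A message is most naturally submitted as two vectors, but it also fits in one report, so $\mc$ is a mechanism in exactly the sense above.
Divide $[0,1]$ into $m^2$ consecutive intervals of equal length, numbered from $0$.
If $r_{it}$ lies in interval $mk+k'$, with $0\le k,k'<m$, set $x_{it}=(k+\frac12)/m$ and $z_{it}=(k'+\frac12)/m$.
If $\|x_i-z_i\|>\rho$, reset $z_i$ to $x_i$.
Every message arises from some report, so a report is undominated exactly when its message is.
Moreover, $\|r_i-x_i\|_\infty\le\frac1{2m}$.

\section{Approximate Truthfulness}\label{sec:truthful}

\subsection{The Challenge mechanism}
In this subsection, assume $\epsilon\le\frac1{100}$ and $m\ge60/\sqrt\epsilon$.
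Put $h=\frac1{2m}\le\frac{\sqrt\epsilon}{120}$ and $\sigma=\frac{3\sqrt\epsilon}{40}$, so that
\begin{equation}\label{eq:radius}
2\sigma+2h\le\rho~.
\end{equation}
Fix a forecaster $i$, and write $p=p_i$ and $d(u)=\|u-p\|$.
Let $\bar p$ be obtained by rounding each coordinate of $p$ to a nearest point of $G$, so $\|\bar p-p\|_\infty\le h$.
The \emph{correction} of a message $(x,z)$ is the message $(\bar p,\bar z)$, where
\[
\bar z=\begin{cases}z&\text{if }\|z-\bar p\|\le\rho,\\ \bar p&\text{otherwise.}\end{cases}
\]
The correction does not depend on the other forecasters' messages.

Now fix $(x,z)$ and the other messages.
Let $V$ consist of $\bar p$ and all $2n$ submitted vectors, including $x$ and $z$.
Call an outcome $y$ \emph{typical} if $|\ip{u-p}{y-p}|\le\sigma d(u)$ for every $u\in V$.
The key step is that correcting a message never hurts on a typical outcome.

\begin{lemma}\label{lem:correction}
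If $y$ is typical and $i$ wins the contest with $(x,z)$, then $i$ wins the contest with $(\bar p,\bar z)$.
\end{lemma}
\begin{proof}
Write $s(u)$ for $s(u,y)$.
We have $s(u)-s(p)=-d(u)^2+2\ip{u-p}{y-p}$.
As $y$ is typical, for all $u,u'\in V$,
\begin{equation}\label{eq:compare}
s(u)-s(u')\le(d(u')+\sigma)^2-(d(u)-\sigma)^2~.
\end{equation}
In particular,
\begin{equation}\label{eq:close}
s(u)\ge s(u')\quad\Longrightarrow\quad d(u)\le d(u')+2\sigma~.
\end{equation}

First, we claim $s(\bar z)\ge s(z)$.
If $\bar z\ne z$, then $\bar z=\bar p$, and eq.~\eqref{eq:radius} gives $d(z)>\rho-h\ge d(\bar p)+2\sigma$.
The claim then follows from eq.~\eqref{eq:close}.

Next, let $\ell$ be the leader in the corrected profile, with message $(x_\ell,z_\ell)$ in that profile.
We claim that no $u\in V$ challenges $x_\ell$.
Since $s(z_\ell)\ge s(\bar z)$ and $d(\bar z)\le\rho+h$, eq.~\eqref{eq:close} gives $d(z_\ell)\le\rho+h+2\sigma\le2\rho$.
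Hence $d(x_\ell)\le3\rho$.
Put $A=d(x_\ell)+\sigma\le\frac72\rho=\frac7{12}\sqrt\epsilon$ and $A'=d(u)-\sigma$.
Then $\|u-x_\ell\|_1\le d(u)+d(x_\ell)=A+A'$, so by eq.~\eqref{eq:compare},
\begin{align*}
s(u)-s(x_\ell)+\frac\epsilon2\|u-x_\ell\|_1
&\le A^2-(A')^2+\frac\epsilon2(A+A')\\
&=\Big(A+\frac\epsilon4\Big)^2-\Big(A'-\frac\epsilon4\Big)^2
\le\Big(\frac7{12}+\frac1{40}\Big)^2\epsilon<\frac\epsilon2~.
\end{align*}
This proves the second claim.

If $\ell=i$, then $i$ wins the contest in the corrected profile.
If $\ell\ne i$, then by the first claim $\ell$ is also the leader in the original profile.
All forecasts in that profile belong to $V$, so $\ell$ wins there, and $i$ does not win with $(x,z)$.
\end{proof}

\begin{theorem}\label{thm:truthful}
Let $\epsilon\le\frac1{100}$ and $m\ge60/\sqrt\epsilon$, and let $\D_i$ be $(b,\frac{\sqrt\epsilon}{20})$-sub-Gaussian.
Put
\[
\zeta=\frac{15n^2}{\delta}\exp\Big(-\frac{m\epsilon}{800b}\Big)~.
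\]
Then every undominated message of forecaster $i$ in $\mc$ satisfies $\|x_i-p_i\|\le\frac1{2m}+\sqrt\zeta$.
Furthermore, for such beliefs $\mc$ is $(\frac1m+\sqrt{m\zeta})$-approximately truthful.
\end{theorem}
\begin{proof}
Fix $(x,z)$ and the other messages as above, and write $Y=\hat\theta+W$ under $\D_i$.
For each $u\in V$, we have $|\ip{u-p}{\hat\theta-p}|\le\frac{\sqrt\epsilon}{20}d(u)$.
By eq.~\eqref{eq:tail}, $|\ip{u-p}W|>\frac{\sqrt\epsilon}{40}d(u)$ with probability at most $2e^{-m\epsilon/(800b)}$.
Since $2|V|\le4n+2\le5n$, the outcome is atypical with probability at most
$5ne^{-m\epsilon/(800b)}=\frac{\delta}{3n}\zeta$.

By Lemma~\ref{lem:correction}, the correction lowers $i$'s chance of winning the contest by at most this amount.
By eq.~\eqref{eq:affine}, it raises their chance of winning the lottery by exactly $(d(x)^2-d(\bar p)^2)/n$.
The change in utility is therefore at least
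\[
\frac\delta{3n}\big(d(x)^2-d(\bar p)^2-\zeta\big)~,
\]
whatever the other messages are.
So an undominated message has $d(x)^2-d(\bar p)^2\le\zeta$, which gives the first statement.

The same inequality reads $\sum_t[(x_t-p_t)^2-(\bar p_t-p_t)^2]\le m\zeta$.
Each summand is nonnegative, because $x_t\in G$.
Hence $|x_t-p_t|\le h+\sqrt{m\zeta}$ for all $t$, and the report is within a further $h$ of $x$.
\end{proof}

The error in Theorem~\ref{thm:truthful} tends to zero with $m$, even when the weak correlation in the beliefs stays fixed.
At the number of events in Theorem~\ref{thm:main}, it is already small enough for our purposes.

\begin{corollary}\label{cor:truthful}
Let $\epsilon\le\frac1{100}$, $\delta\in(0,1)$, $0\le c<\epsilon/2$ and $m\ge200H$.
If $\D_i$ is $(b,\frac{\sqrt\epsilon}{20})$-sub-Gaussian, every undominated message of $i$ satisfies $\|x_i-p_i\|\le\Delta/80$.
\end{corollary}
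\begin{proof}
Let $L=\ln(3n/\delta)\ge1$.
As $\Delta\le\epsilon$,
\begin{equation}\label{eq:mL}
m\ge\frac{200bL}{\epsilon\Delta}~.
\end{equation}
In particular, $m\ge60/\sqrt\epsilon$ and $\frac1{2m}\le\frac\Delta{160}$.
Using $1/\Delta\ge100$,
\[
\zeta\le2e^{2L-L/(4\Delta)}\le2e^{2-1/(4\Delta)}\le(\Delta/160)^2~.
\]
The last inequality holds at $1/\Delta=100$, and thus beyond it, since $u^2e^{-u/4}$ decreases for $u\ge8$.
Now apply Theorem~\ref{thm:truthful}.
\end{proof}

\subsection{Multiplicative Weights}
The next lemma follows the conditioning argument of \citet{frongillo2023}, with a smaller constant and no restriction on $\eta$.

\begin{lemma}\label{lem:mw-truthful}
If the beliefs have $(b,c)$-block correlation, then $\mw$ is $\gamma$-approximately truthful for $\gamma=c+\eta b/2$.
\end{lemma}
\begin{proof}
Fix $i$, $t$ and all reports.
Write $\pi(y)=\mw(R,y)_i$ and $\omega=\pi(1-\pi)>0$.
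With all expectations under $\D_i$,
\[
\frac{\partial U_i}{\partial r_{it}}=2\eta\,\E[\omega(Y)]\,(\mu-r_{it})~,\qquad\text{where }\mu=\frac{\E[\omega(Y)Y_t]}{\E[\omega(Y)]}~.
\]
The log-odds of $\pi$ are $\Lambda=-\ln\sum_{k\ne i}e^{\eta(q_k-q_i)}$.
Changing at most $b$ outcomes changes each $q_k-q_i$ by at most $2b$, and hence $\Lambda$ by at most $2\eta b$.
Since $d\ln\omega/d\Lambda=1-2\pi\in[-1,1]$, it also changes $\ln\omega$ by at most $2\eta b$.

Condition on the outcomes outside $B_t$.
The conditional probability of $Y_t=1$ is within $c$ of $p_{it}$.
If it is $0$ or $1$, reweighting the conditional distribution by $\omega$ leaves it unchanged.
Otherwise, reweighting moves its log-odds by at most $2\eta b$, and so moves the probability by at most $\eta b/2$.
As $\mu$ is a convex combination of these reweighted probabilities, $|\mu-p_{it}|\le\gamma$.

Thus, whatever the other reports are, $U_i$ strictly increases in $r_{it}$ below $p_{it}-\gamma$ and strictly decreases above $p_{it}+\gamma$.
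A report with $r_{it}$ outside this interval is strictly dominated by moving $r_{it}$ to the nearer endpoint.
\end{proof}

\section{Efficiency}\label{sec:efficiency}

\subsection{The Challenge mechanism}
We prove a more general form of Theorem~\ref{thm:main}(i).
That statement follows from this one and Theorem~\ref{thm:concentration}, because $c<\epsilon/2\le\sqrt\epsilon/20$ when $\epsilon\le\frac1{100}$.

\begin{theorem}\label{thm:efficiency}
Let $0<\epsilon\le\frac1{100}$, $\delta\in(0,1)$ and $0\le c<\epsilon/2$.
Suppose $\D$ is $(b,c)$-sub-Gaussian and every $\D_i$ is $(b,\frac{\sqrt\epsilon}{20})$-sub-Gaussian.
If $m\ge200H$, then $\mc$ is $(\epsilon,\delta)$-accurate.
\end{theorem}
\begin{proof}
Fix undominated messages, and write $Y=\hat\theta+W$ under $\D$.
Let $j$ be a most accurate forecaster, and put $\kappa_i=1-\|x_i-x_j\|_1\in(0,1]$.
By Corollary~\ref{cor:truthful}, every forecaster $k$ has $|s(x_k,\theta)-a_k|\le2\|x_k-p_k\|_1\le\Delta/40$.

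Suppose a bad forecaster $i$ wins the contest.
Then $x_i$ is either unchallenged or the top scoring forecast, and in both cases $s(x_j,Y)-s(x_i,Y)\le\epsilon\kappa_i/2$.
On the other hand, by eq.~\eqref{eq:affine} and $\|\hat\theta-\theta\|_\infty\le c$,
\[
s(x_j,Y)-s(x_i,Y)>\epsilon-\frac\Delta{20}-2c(1-\kappa_i)-2\ip{x_i-x_j}W~.
\]
Combining these and using $\Delta\le\epsilon$,
\begin{equation}\label{eq:noise-needed}
2\ip{x_i-x_j}W>\Delta(1-\kappa_i)+\frac{\epsilon\kappa_i}2-\frac\Delta{20}\ge\frac\Delta5+\frac{\epsilon\kappa_i}4~.
\end{equation}

We now separate a part of the noise that is common to all $i$.
Let $g_t=1$ if $x_{jt}\le\frac12$, and $g_t=-1$ otherwise.
For each $t$, the number $u=g_t(x_{it}-x_{jt})$ lies in $[-\frac12,1]$, and on this interval $(1-u)^2\le\frac92(1-|u|)$.
Averaging over $t$ gives
\[
\|x_i-x_j-g\|^2\le\tfrac92\kappa_i~.
\]
By eq.~\eqref{eq:noise-needed}, if a bad forecaster $i$ wins the contest, then
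\[
\ip gW>\frac\Delta{20}\qquad\text{or}\qquad\ip{x_i-x_j-g}W>\frac\Delta{20}+\frac{\epsilon\kappa_i}8~.
\]
The first event does not depend on $i$.
By eq.~\eqref{eq:tail}, its probability is at most $e^{-m\Delta^2/(200b)}\le\delta/3$.
For the second, note that $(\frac\Delta{20}+\frac{\epsilon\kappa_i}8)^2\ge\frac{\epsilon\Delta\kappa_i}{40}$.
By eqs.~\eqref{eq:tail} and~\eqref{eq:mL}, its probability is at most
\[
\exp\left(-\frac{2m}b\cdot\frac{\epsilon\Delta\kappa_i/40}{9\kappa_i/2}\right)=\exp\Big(-\frac{m\epsilon\Delta}{90b}\Big)\le\frac\delta{3n}~.
\]
A union bound shows that the contest has a bad winner with probability at most $2\delta/3$.
The lottery is used with probability $\delta/3$, which completes the proof.
\end{proof}

\subsection{Multiplicative Weights}
\begin{proof}[Proof of Theorem~\ref{thm:mw}]
Fix undominated reports, let $\gamma=c+\eta b/2$, and write $Y=\hat\theta+W$ by Theorem~\ref{thm:concentration}.
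Let $j$ be most accurate and $i$ be bad.

Consider $f(x,x',u)=(x'-u)^2-(x-u)^2$ on $[0,1]^3$.
The absolute values of its partial derivatives sum to $2(|x-u|+|x'-u|+|x-x'|)\le4$.
By Lemma~\ref{lem:mw-truthful}, the points $(r_{it},r_{jt},\hat\theta_t)$ and $(p_{it},p_{jt},\theta_t)$ differ by at most $\gamma$ in each coordinate.
Averaging over $t$, we get $s(r_i,\hat\theta)-s(r_j,\hat\theta)\le a_i-a_j+4\gamma\le-\epsilon+4\gamma$ almost surely.
By eqs.~\eqref{eq:affine} and~\eqref{eq:mgf},
\begin{align*}
\Pr[i\text{ wins}]\le\E e^{\eta(q_i(Y)-q_j(Y))}
&\le e^{-\eta m(\epsilon-4\gamma)}\,\E\exp\Big(2\eta\sum_t(r_{it}-r_{jt})W_t\Big)\\
&\le\exp\Big(-\eta m\big(\epsilon-4c-\tfrac52\eta b\big)\Big)~.
\end{align*}
For our choice of $\eta$, this is $e^{-m(\epsilon-4c)^2/(10b)}\le\delta/n$.
Summing over the bad forecasters finishes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
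Whether a report is undominated does not depend on $\D$.
We may therefore fix beliefs and undominated reports, and regard the mechanism as a randomized test between true distributions.
In the next two lemmas, all forecasters believe the events are independent, and the proofs apply even if the mechanism is told the beliefs.

We use the standard two-point and mixture methods, through the following facts \citep[Chapter~2]{tsybakov2009}.
For distributions $P,Q$ and any $[0,1]$-valued function $\psi$,
\begin{equation}\label{eq:testing}
\E_P[1-\psi]+\E_Q[\psi]\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}~,\qquad
|\E_P\psi-\E_Q\psi|\le\tfrac12\sqrt{\chi^2(P\|Q)}~.
\end{equation}

\subsection{The number of events}
In this subsection, let $\epsilon\le\frac1{100}$, $\delta\le\frac1{16}$ and $0\le c<\epsilon/2$.
Suppose some mechanism is $(\epsilon,\delta)$-accurate with $m$ events under $(b,c)$-block correlation.
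A \emph{group} will mean a nonempty set of at most $b$ events that share one outcome under the true distribution.

\begin{lemma}\label{lem:lower-delta}
$m\ge\dfrac{b\ln(3/\delta)}{48\Delta^2}$.
\end{lemma}
\begin{proof}
Let forecaster $1$ be certain that all events occur, and the others that none do.
Fix undominated reports.
Split the events into $k=\lceil m/b\rceil$ groups, and let $P_u$ make the group outcomes independent with mean $\frac12+u$.
For $\alpha\in(\epsilon/2,\epsilon)$, define
\[
\D^\pm=\tfrac12P_{\pm(\alpha-c)}+\tfrac12P_{\pm(\alpha+c)}~.
\]
Given all other groups, the mean of a group lies between its means under the two components, so it is within $c$ of $\frac12\pm\alpha$.
Thus $\D^\pm$ have $(b,c)$-block correlation.

The accuracy gap is $2\alpha>\epsilon$, so forecaster $1$ is the only $\epsilon$-optimal forecaster under $\D^+$ and is bad under $\D^-$.
With $u=\alpha-c$, forecaster $1$ therefore loses with probability at most $2\delta$ under $P_u$, and wins with probability at most $2\delta$ under $P_{-u}$.
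Also, $\mathrm{KL}(P_u\|P_{-u})=2ku\ln\frac{1+2u}{1-2u}\le16ku^2$.
Applying eq.~\eqref{eq:testing} and letting $\alpha\downarrow\epsilon/2$,
\[
4k\Delta^2\ge\ln\frac1{8\delta}\ge\frac16\ln\frac3\delta~,
\]
where the last step uses $\delta\le\frac1{16}$.
In particular $k>1$, so $k\le2m/b$, and the lemma follows.
\end{proof}

For the dependence on $n$, we place two teams of forecasters near opposite corners.
The hidden bias accounts for $2c$ of the gap between them.
The remaining $\Delta$ comes from one forecaster's advantage on a small set of events, which we conceal with a random code, as in the soft covering argument of \citet{wyner1975}.

\begin{lemma}\label{lem:lower-n}
$m\ge\dfrac{b\ln n}{540\epsilon\Delta}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lower-delta}, $m\ge2$.
So we can choose disjoint sets of events $J_+,J_-$, each of size $\varphi m=\lceil m\Delta/(8\epsilon)\rceil$.
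Let $J_0$ contain the remaining events.
Split each of $J_+$ and $J_-$ into $k=\lceil\varphi m/b\rceil=\lceil m\Delta/(8\epsilon b)\rceil$ groups.
Put $\beta=10\epsilon$ and $N=\lfloor n/2\rfloor\ge n/3$.

\emph{The code.}
Given $\xi^1,\dots,\xi^N\in\{-1,1\}^k$, let $Q_\nu$ be the product distribution on $\{0,1\}^k$ with means $\frac12+\beta\xi^\nu_l$.
Let $\bar Q=\frac1N\sum_{\nu=1}^N Q_\nu$, and let $Q_0$ be uniform.
Expanding the square,
\[
1+\chi^2(\bar Q\|Q_0)=\frac1{N^2}\sum_{\nu,\nu'=1}^N\prod_{l=1}^k\big(1+4\beta^2\xi^\nu_l\xi^{\nu'}_l\big)~.
\]
If the $\xi^\nu$ are independent and uniform, each product with $\nu\ne\nu'$ has expectation $1$.
Hence we can fix a code for which
\begin{equation}\label{eq:code}
\chi^2(\bar Q\|Q_0)\le\frac{e^{4\beta^2k}-1}N~.
\end{equation}

\emph{The forecasters.}
For each sign and each $\nu\in[N]$ there is a forecaster $(\pm,\nu)$, who belongs to team $\pm$.
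Their marginal beliefs are $(1+\xi^\nu_l)/2$ on the $l$th group of $J_\pm$, $\frac12$ on $J_\mp$, and $(1\pm1)/2$ on $J_0$.
If $n$ is odd, duplicate one forecaster.
Fix undominated reports.
Let $\D^0$ make all groups, and all events in $J_0$, independent fair coins.
Some team wins with probability at least $\frac12$ under $\D^0$.
We assume it is team $-$; the other case is the same after exchanging $J_+$ with $J_-$ and the outcomes $0$ and $1$ on $J_0$.

\emph{The true distributions.}
For $\nu\in[N]$, define $\D^\nu$ by making $J_+$, $J_-$ and $J_0$ independent, as follows.
The groups of $J_+$ follow $Q_\nu$, and those of $J_-$ follow $Q_0$.
On $J_0$, a hidden fair coin chooses a bias from $\{\frac12,\frac12+2c\}$, and the events are conditionally independent with that bias.
This distribution has $(b,c)$-block correlation, with the groups and the singletons of $J_0$ as blocks.
Under $\D^\nu$, forecaster $(+,\nu)$ is more accurate than each member of team $-$ by
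\begin{align*}
&\Big[\varphi\beta^2+\tfrac\varphi4+(1-2\varphi)\big(\tfrac12+c\big)^2\Big]-\Big[\varphi\big(\tfrac12-\beta\big)^2+(1-2\varphi)\big(\tfrac12-c\big)^2\Big]\\
&\qquad=2c+\varphi(\beta-4c)>2c+8\epsilon\varphi\ge\epsilon~.
\end{align*}
So under $\D^\nu$, conditioned on the hidden bias being $\frac12$, team $-$ wins with probability at most $2\delta\le\frac18$.

The average of these conditional distributions over $\nu$ is $\D^0$ with $Q_0$ replaced by $\bar Q$ on $J_+$.
By eq.~\eqref{eq:testing}, $\chi^2(\bar Q\|Q_0)\ge4(\frac12-\frac18)^2=\frac9{16}$.
Then eq.~\eqref{eq:code} gives
\[
e^{400\epsilon^2k}\ge1+\frac{9N}{16}\ge1+\frac{3n}{16}\ge n^{3/16}~.
\]
Thus $k\ge\frac{3\ln n}{6400\epsilon^2}>1$.
It follows that $k\le\frac{m\Delta}{4\epsilon b}$, and so $m\ge\frac{3b\ln n}{1600\epsilon\Delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Lemmas~\ref{lem:lower-delta} and~\ref{lem:lower-n} give $H\le(540+48)m$, which proves (ii).
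A mechanism that is accurate for some $c\ge\epsilon/2$ is accurate with the same $m$ for every $c'<\epsilon/2$.
Letting $c'\uparrow\epsilon/2$ contradicts Lemma~\ref{lem:lower-delta}, which proves (iii).
\end{proof}

\subsection{Correlation in beliefs}
The order $\sqrt\epsilon$ in Theorem~\ref{thm:efficiency} is also best possible, subject to a mild condition.
Following \citet{jackson1992}, call a mechanism \emph{bounded} if every strictly dominated report is strictly dominated by an undominated one.
Any mechanism with finitely many messages, such as $\mc$, is bounded.

\begin{prop}
Let $n\ge3$, $\delta<\frac13$ and $2\sqrt\epsilon<c'\le\frac12$.
For any $m$, no bounded mechanism is $(\epsilon,\delta)$-accurate in all settings where the events are independent and the beliefs have $(1,c')$-block correlation.
\end{prop}
\begin{proof}
Suppose one is.
Let $T_u$ make the events independent with mean $\frac12+u$.
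Give forecaster $2$ the belief $T_{c'/2}$ and forecasters $3,\dots,n$ the belief $T_{-c'/2}$, and fix their undominated reports.
Let $r$ be undominated for forecaster $1$ with belief $T_{c'}$.
Since $(c'/2)^2>\epsilon$, the report $r$ wins with probability at least $1-\delta$ under $T_{c'}$.

Now give forecaster $1$ the belief $\frac12T_{c'}+\frac12T_{-c'}$, which has $(1,c')$-block correlation.
Against the fixed reports, $r$ has utility at least $(1-\delta)/2$.
By boundedness, so does some undominated report $r'$.
But forecaster $1$ is now bad under both $T_{c'}$ and $T_{-c'}$, so $r'$ wins with probability at most $\delta$ under each.
Hence $(1-\delta)/2\le\delta$, a contradiction.
\end{proof}

\section{Concentration Bound}\label{sec:concentration}
\citet{frongillo2023} show that a block correlated sum is within $mc+2b\sqrt{2m\ln(4/\delta)}$ of its mean with probability $1-\delta$, and leave open whether $b$ can be moved under the square root.
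The next theorem shows that it can.

\begin{theorem}\label{thm:concentration}
If $Y\in[0,1]^m$ has $(b,c)$-block correlation, then it is $(b,c)$-sub-Gaussian.
In particular, for all $\delta\in(0,1)$,
\[
\Pr\left[\Big|\sum_t(Y_t-\E Y_t)\Big|>mc+\sqrt{\frac{mb}2\ln\frac2\delta}\,\right]\le\delta~.
\]
\end{theorem}

\paragraph{The coloring approach.}
For a dependency graph, \citet{janson2004} splits a sum into independent classes and recombines them with H\"older's inequality.
\citet{lampert2018} allow weakly dependent classes, at the price of an additive term in the failure probability.
We use Janson's method, with the observation that each class only needs to be a martingale.
A variable then has to avoid just the \emph{earlier} members of its own block, so it does not matter how many other blocks contain it.
The coloring is the usual greedy partition of a digraph into acyclic sets, a notion due to \citet{neumannlara1982}.

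\begin{proof}
Color $1,\dots,m$ in order, giving $t$ a color not used by any earlier member of $B_t$.
There are at most $b-1$ such members, so $b$ colors suffice.
Let $I_1,\dots,I_b$ be the color classes, some possibly empty.
Let $\mathcal F_t$ be generated by the $Y_{t'}$ for which $t'<t$ has the same color as $t$.
Define
\[
\hat\theta_t=\E[Y_t\mid\mathcal F_t]\in[0,1]~,\qquad W_t=Y_t-\hat\theta_t~.
\]
All these $t'$ lie outside $B_t$, so Definition~\ref{def:block} and the tower property give $|\hat\theta_t-\E Y_t|\le c$.

Given $\mathcal F_t$, the variable $W_t$ has mean zero and lies in an interval of length one.
By Hoeffding's lemma, $\E[e^{\lambda W_t}\mid\mathcal F_t]\le e^{\lambda^2/8}$ for all real $\lambda$.
The earlier $W_{t'}$ of the same color are $\mathcal F_t$-measurable.
Applying this bound to the members of a class from last to first, we get
\[
\E\exp\Big(b\sum_{t\in I_k}v_tW_t\Big)\le\exp\Big(\frac{b^2}8\sum_{t\in I_k}v_t^2\Big)~.
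\]
H\"older's inequality with $b$ equal exponents now yields
\[
\E\exp\Big(\sum_tv_tW_t\Big)\le\prod_{k=1}^b\Big[\E\exp\Big(b\sum_{t\in I_k}v_tW_t\Big)\Big]^{1/b}\le\exp\Big(\frac b8\sum_tv_t^2\Big)~.
\]
For the tail bound, the drift contributes at most $mc$, and we apply eq.~\eqref{eq:tail} with $v=\pm(1,\dots,1)$.
\end{proof}

\paragraph{Tightness of the bound.}
Take $m/b$ independent fair coins and repeat each $b$ times.
Here $c=0$ and the sum has variance $mb/4$.
Expanding eq.~\eqref{eq:mgf} to second order around $v=0$ shows that the constant $b/8$ cannot be lowered.
A hidden bias of $\pm c$ shows that the term $mc$ is needed as well.
These are the two ingredients of the tightness example in \citet{frongillo2023}.

\section{Discussion}

\subsection{The cost of strategic behavior}
Lemmas~\ref{lem:lower-delta} and~\ref{lem:lower-n} hold even for a designer who knows all the beliefs.
So in the range of Theorem~\ref{thm:main}, strategic behavior costs at most a constant factor in events, and does not change how much correlation can be tolerated.
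\citet{frongillo2021} reached the first of these conclusions for independent events.
The Challenge mechanism does not remove the incentive to strategize, as a forecaster may still gain by choosing their entry carefully.
Its guarantee holds however they make that choice, provided the message is undominated.

\subsection{Future work}
We have not optimized the constants in Theorem~\ref{thm:main}, including the bound $\epsilon\le\frac1{100}$.
Theorem~\ref{thm:mw} has no such bound, and gives the smaller number of events when $c$ is well below $\epsilon/4$.
We do not know whether $\epsilon/4$ is the true limit for Multiplicative Weights, or whether some mechanism that uses only the total scores can reach $\epsilon/2$.
It would also be interesting to use entries and challenges with accuracy measures other than squared loss.

\end{document}
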